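\documentclass[10pt]{elsarticle}
\usepackage[margin=1.85cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fn}[1]{\lVert #1\rVert_{\rm F}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bP}{\mathbf P}
\newcommand{\bT}{\mathbf T}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}

\begin{document}

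\title{Lin's Theorem for Arbitrarily Many Matrices with Bounded Crowding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lin's theorem on almost commuting pairs fails for three Hermitian matrices. We prove that it holds again, with the optimal exponent, for any number of real symmetric or complex Hermitian matrices of any size, as long as one computable parameter $\kappa$ stays bounded. Every such family $(A_\alpha)$ admits a commuting self-adjoint family $(A'_\alpha)$ with $\norm{\sum_\alpha(A_\alpha-A'_\alpha)^2}^{1/2}\le\kappa^a\delta^{1/2}$, where $a$ is an absolute constant. Here $\delta$ is the larger of the operator norms of the commutators arranged as a block matrix and as a block column. The crowding number $\kappa$ measures how many joint eigenvalues point in nearly the same direction, and in the complex case a polynomial dependence on it is unavoidable. We also show that a Frobenius-orthonormal family with small $\delta$ is near a commuting one, uniformly in the size and number of the matrices. No spectral gap or genericity is assumed. The proof finds approximate common eigenvectors one at a time and gives a randomized algorithm.
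\end{abstract}

\begin{keyword}
Almost commuting matrices \sep Huaxin Lin's theorem \sep Joint diagonalization \sep Approximate common eigenvectors \sep Dimension-free estimates
\end{keyword}

\maketitle

\section{Introduction}

Commuting self-adjoint matrices share an orthonormal eigenbasis. Whether this fact is stable, uniformly in the dimension, is a classical question of Rosenthal and Halmos. Lin \cite{Lin} settled it for two Hermitian matrices; see \cite{FR} for a short proof and \cite{LS} for the real case. The optimal estimate is due to Kachkovskiy and Safarov.

\begin{theorem}[\cite{KS}]\label{thm:KS}
For Hermitian matrices $A,B$ there are commuting Hermitian matrices $A',B'$ with $\norm{A-A'}+\norm{B-B'}\le C\norm{[A,B]}^{1/2}$, where $C$ is an absolute constant.
\end{theorem}

Starting from this result, Li, Lu and Yu \cite{LLY} proposed to diagonalize almost commuting matrices vector by vector, and then to orthogonalize the vectors found. Their analysis takes a nearby commuting pair from Lin's theorem and uses its eigenvalue gap. Their application to independent component analysis, following \cite{CS}, involves $n(n+1)/2$ matrices of size $n$. However, already for three Hermitian matrices a nearby commuting family need not exist \cite{Dav,Choi,HL}.

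In this work, we ask what replaces Theorem \ref{thm:KS} for large families. Let $\bA=(A_1,\dots,A_m)$ be self-adjoint $n\times n$ matrices over $\F=\R$ or $\mathbb C$. We consider the problem
\begin{equation}\label{eq:OP}
\dist(\bA):=\min\{\norm{\bA-\bA'}\,;\ \bA'\text{ is a commuting self-adjoint family over }\F\},\qquad \norm{\bA}:=\norm{S}^{1/2},\quad S:=\sum_\alpha A_\alpha^2.\tag{OP}
\end{equation}
The commutators are measured by
\begin{equation}\label{eq:delta}
\delta(\bA):=\max\{\norm\Delta,\norm K^{1/2}\},\qquad \Delta:=\big([A_\alpha,A_\beta]\big)_{\alpha,\beta=1}^m,\qquad K:=\sum_{\alpha,\beta}[A_\alpha,A_\beta]^*[A_\alpha,A_\beta].
\end{equation}
For a pair, $\delta(\bA)=\sqrt2\norm{[A_1,A_2]}$. In general $\delta(\bA)\le6\norm\bA\dist(\bA)$ (Proposition \ref{prop:sharp}), so a bounded family can be near a commuting one only if $\delta(\bA)$ is small.

We briefly recall what is known. In the operator norm there are estimates that depend on $n$, going back to Pearcy and Shields \cite{PS} for pairs. In the normalized Frobenius norm there are estimates independent of $n$, whose exponents deteriorate with $m$ \cite{Gle,FK,BK}; see \cite{GB} for the relation to joint diagonalization. The guarantees for randomized joint diagonalization \cite{HK} and for robust orthogonal tensor decomposition \cite{MSS} assume that an exactly diagonalizable input lies nearby. We are not aware of an earlier published operator norm estimate for \eqref{eq:OP} in terms of commutators that is uniform in both $n$ and $m$.

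Define the \emph{crowding number} $\kappa(\bA)$ as the least $\kappa\ge2$ such that
\begin{equation}\label{eq:kappa}
\sum_\alpha(\Tr A_\alpha X)^2\le\kappa\,\Tr\big((S+\delta(\bA)I)X^2\big)\qquad\text{for all }X=X^*.
\end{equation}
It is computed from a generalized eigenvalue problem, it is invariant under scaling, and $\kappa(\bA)\le\max\{n,2\}$ by the Cauchy--Schwarz inequality. For a commuting family with joint eigenvalues $\Lambda_1,\dots,\Lambda_n\in\R^m$, it suffices to test diagonal $X$, and one finds
\begin{equation}\label{eq:frame}
\kappa(\bA)=\max\Big\{2,\ \Big\lVert\sum_{\Lambda_i\ne0}\Lambda_i\Lambda_i^T/|\Lambda_i|^2\Big\rVert\Big\}.
\end{equation}
Thus many matrices leave room for $\kappa$ to be small. Our main result shows that $\kappa$ controls the failure of Lin's theorem.

\begin{theorem}\label{thm:main}
There is an absolute constant $a$ such that, for all $n,m$ and every self-adjoint family $\bA$ over $\R$ or $\mathbb C$,
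\[
\dist(\bA)\le\kappa(\bA)^a\,\delta(\bA)^{1/2}.
\]
\end{theorem}

\begin{corollary}\label{cor:ortho}
There are absolute constants $C,c>0$ with the following property. If the Gram matrix $J=(\Tr A_\alpha A_\beta)_{\alpha,\beta}$ satisfies $\norm J\le1$, for instance if the $A_\alpha$ are Frobenius-orthonormal, and if $\delta(\bA)\le1$, then $\dist(\bA)\le C\delta(\bA)^c$.
\end{corollary}

The exponent $1/2$ in Theorem \ref{thm:main} is optimal, and over $\mathbb C$ the prefactor must grow at least like $\kappa^{1/2}$. The exponent $a$ given by our proof is large, and we do not compute it. For a fixed number of matrices $\kappa$ can be of order $n$, so Theorem \ref{thm:main} does not contain Theorem \ref{thm:KS}. Nor does its proof use that theorem.

We now summarize the main ideas. Both results follow from Theorem \ref{thm:block}: apart from one block of small norm, an almost commuting family is nearly block diagonal with blocks of size $O(\kappa)$. The first difficulty is to find even one approximate common eigenvector. An almost invariant subspace can be split by a random linear combination of the matrices, but about $\log n$ splittings are needed and their errors accumulate. We show that bounded crowding lets one enlarge such a subspace by a bounded factor and thereby reset its error. A selection of subspaces of minimal dimension then removes the dependence on $n$.

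This selection is modeled on Kun's expander decomposition \cite{Kun}, of which a matrix version appears in \cite{ALT}. Those works rest on a spectral gap, which is not available here. We also use the level set argument of Connes \cite{Con}.

The second difficulty is that pairwise almost orthogonal vectors need not be near an orthonormal system. We surround each vector by a spectral subspace of dimension $O(\kappa)$ and use $\norm\Delta$ to control the Gram operator of all these subspaces at once. A polar decomposition, as in \cite{LLY}, then orthogonalizes them.

This work is organized as follows. Section \ref{sec:vec} proves the existence of an approximate common eigenvector. Section \ref{sec:alg} gives the vector-wise construction at one scale. Section \ref{sec:err} treats all scales and proves the main results. Section \ref{sec:ex} contains examples and lower bounds.

\medskip
\noindent\textbf{Notations.}
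\begin{itemize}
\item Families are finite and consist of self-adjoint matrices on $H=\F^n$. Projections are orthogonal, $p^\perp=I-p$, and $\one[X>t]$ is a spectral projection. We write $|\cdot|$, $\norm\cdot$ and $\fn\cdot$ for the Euclidean, operator and Frobenius norms, and $\ip{X,Y}=\Tr X^*Y$.
\item The block column $F_\bA:H\to H\otimes\F^m$ is $F_\bA x=\sum_\alpha A_\alpha x\otimes e_\alpha$, so $\norm{F_\bA}=\norm\bA$. The symbols $F,S,\Delta,K,J,\delta$ refer to the family under discussion. For $A_w=\sum_\alpha w_\alpha A_\alpha$ and any matrix $X$, we have $\fn{A_w}^2\le\norm J|w|^2$ and $\sum_\alpha|\Tr A_\alpha X|^2\le\norm J\fn X^2$.
\item For a unit vector $x$, let $\Lambda(x)=(\ip{x,A_\alpha x})_\alpha\in\R^m$ and $\cL(x)=|Fx-x\otimes\Lambda(x)|^2=\ip{x,Sx}-|\Lambda(x)|^2$. This is the functional minimized in \cite{LLY}.
\item The letter $C$ denotes absolute constants. Given $\kappa\ge2$, we write $u\lesssim v$ if $u\le\kappa^Cv$. Each exponent $a_i$ below is chosen after all the implied constants in its proof.
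\end{itemize}

\section{Analysis of approximate common eigenvectors}\label{sec:vec}

This section is devoted to the following result.

\begin{theorem}\label{thm:vec}
There is an absolute constant $a_1$ such that, if $\kappa\ge2$ and a family $\bB$ satisfies $\norm\bB=1$, $\norm J\le\kappa$ and $\delta(\bB)\le\kappa^{-a_1}$, then $|\Lambda(x)|\ge0.999$ for some unit vector $x$.
\end{theorem}

We start with some tools. Let $\bT=(T_\gamma)$ be a family, and let $E,E'$ be finite-dimensional Hilbert spaces. For $X:H\otimes E\to H\otimes E'$, put $X_\gamma=(T_\gamma\otimes I)X-X(T_\gamma\otimes I)$ and
\[
|X|_\bT:=\max\Big\{\Big\lVert\sum_\gamma X_\gamma^*X_\gamma\Big\rVert,\ \Big\lVert\sum_\gamma X_\gamma X_\gamma^*\Big\rVert\Big\}^{1/2}.
\]

\begin{lemma}\label{lem:calc}
The seminorm $|\cdot|_\bT$ has the following properties.
\begin{enumerate}
\item[(i)] $|X^*|_\bT=|X\otimes I|_\bT=|X|_\bT\le2\norm\bT\norm X$, $\ |I_H\otimes M|_\bT=0$, $\ |\bigoplus_cX^{(c)}|_\bT=\max_c|X^{(c)}|_\bT$, and $|XY|_\bT\le|X|_\bT\norm Y+\norm X|Y|_\bT$.
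\item[(ii)] $|X^{-1}|_\bT\le\norm{X^{-1}}^2|X|_\bT$. If $X\succeq gI$ with $g>0$, then $|X^{-1/2}|_\bT\le g^{-3/2}|X|_\bT$. If $X=X^*$ and $t$ is at distance at least $g>0$ from its spectrum, then $|\one[X>t]|_\bT\le|X|_\bT/g$.
\item[(iii)] $|F_\bA|_\bT=|F_\bT|_\bA$, and $|F_\bA|_\bA=\delta(\bA)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) and the bound for the inverse follow from the definition and the Leibniz rule. For the rest of (ii), complexify if necessary and apply that bound under the integrals
\[
X^{-1/2}=\frac2\pi\int_0^\infty(X+y^2)^{-1}dy,\qquad \operatorname{sign}(X-t)=\frac1\pi\,{\rm p.v.}\!\int_\R(X-t+iy)^{-1}dy.
\]
In (iii), $|F_\bA|_\bT$ is the larger of the norms of the array $[T_\gamma,A_\alpha]$ as a block column and as a block matrix. Its entries are skew-adjoint. Hence exchanging $\bA$ and $\bT$ preserves the first norm and replaces the block matrix by its adjoint.
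\end{proof}

Let $f(\bA)=\fn\Delta$. For a projection $p$, put $O_\alpha=p^\perp A_\alpha p$ and $\beta_p=\sum_\alpha\fn{O_\alpha}^2$. The identity $[pA_\alpha p,pA_\gamma p]=p[A_\alpha,A_\gamma]p-O_\alpha^*O_\gamma+O_\gamma^*O_\alpha$ gives
\begin{equation}\label{eq:compress}
f(p\bA p)\le(\Tr Kp)^{1/2}+2\min\{\beta_p,\ \norm\bA\beta_p^{1/2}\}.
\end{equation}
Small blocks will be handled by the next lemma, which is proved in \ref{app}.

\begin{lemma}\label{lem:small}
For a family $\bA$ on a space of dimension $r$, there is an orthonormal basis in which the squared moduli of the off-diagonal entries of all the $A_\alpha$ sum to at most $9r^6f(\bA)$.
\end{lemma}

For the rest of this section, $\norm\bB\le1$ and $\norm J\le\kappa$. The map $\Phi(X)=\sum_\alpha B_\alpha XB_\alpha$ is a self-adjoint contraction for the Frobenius norm. We write $\norm{\partial X}^2=\sum_\alpha\fn{[B_\alpha,X]}^2$ and, for $X=X^*$,
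\[
\cD(X):=\ip{X,X-\Phi(X)}=\tfrac12\norm{\partial X}^2+\Tr((I-S)X^2).
\]
Then $\fn{X-\Phi(X)}^2\le2\cD(X)$, and $\beta_p\le\cD(p)$ for every projection $p$.

Let $X\succeq0$ have eigenvalues $x_i$, and put $\omega_{ij}=\sum_\alpha|(B_\alpha)_{ij}|^2$ in its eigenbasis. The matrix $\omega$ is symmetric with row sums at most one, and $\norm{\partial h(X)}^2=\sum\omega_{ij}|h(x_i)-h(x_j)|^2$ for every function $h$. By the Cauchy--Schwarz inequality, for $s\ge0$,
\begin{equation}\label{eq:level}
\int_s^\infty\norm{\partial\one[X>t]}^2dt\le(2\rank\one[X>s])^{1/2}\norm{\partial X},\qquad
\int_0^\infty\norm{\partial\one[X^2>t]}^2dt\le2\fn X\norm{\partial X}.
\end{equation}
Finally, let $Q$ be a self-adjoint $m\times m$ matrix and $X=F^*(I\otimes Q)F=\sum Q_{\alpha\beta}B_\alpha B_\beta$. Then $[B_\gamma,X]$ is the $\gamma$-th block of $\Delta(I\otimes Q)F$ minus its adjoint. Therefore
\begin{equation}\label{eq:quad}
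\norm{\partial(F^*(I\otimes Q)F)}\le2\fn{\Delta(I\otimes Q)F}.
\end{equation}

We shall deduce Theorem \ref{thm:vec} from an averaged version.

\begin{proposition}\label{prop:avg}
There is an absolute constant $a_0$ such that, if $\Tr(I-S)+\fn\Delta^2\le\ep n$ with $0<\ep\le\kappa^{-a_0}$, then $|\Lambda(x)|\ge0.999$ for some unit vector $x$.
\end{proposition}

Its proof needs three lemmas. We fix $\theta=1/32$, $\eta=\theta^4/256$ and $L=2\kappa^2/\eta$. The first lemma enlarges a roughly invariant subspace to an accurately invariant one.

\begin{lemma}\label{lem:enlarge}
Suppose that $\Tr(I-S)+\fn\Delta^2\le\ep n$ with $0<\ep\le1$. There is a matrix $W\succeq K+I-S$ with $\Tr W\lesssim\ep n$ and the following property. If a projection $p$ of rank $r$ satisfies
\begin{equation}\label{eq:cost}
c(p):=\cD(p)+\ep^{-1/2}\Tr Wp\le\eta r,
\end{equation}
then there is a projection $P$ with $\rank P\le Lr$, $\norm{\partial P}^2\lesssim\ep^{1/4}r$ and $\fn{P^\perp p}\le\theta\sqrt r/2$.
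\end{lemma}

\begin{proof}
For $X\succeq0$, the matrix $Q_X=(\Tr B_\alpha XB_\beta)_{\alpha,\beta}$ is positive semidefinite, and $Q_I=J$. Define $W_1,W_2\succeq0$ by
\[
\Tr W_1X=\kappa\Tr(\Delta^2(I\otimes Q_X)),\qquad W_2=\sum_\beta(B_\beta-\Phi(B_\beta))^2.
\]
Then $\Tr W_1\le\kappa^2\ep n$ and $\Tr W_2\le2\sum_\beta\cD(B_\beta)\le2\ep n$. We take $W=K+I-S+W_1+W_2$.

Let $\Psi=F^*(I\otimes Q_p)F\succeq0$. We have $Q_p\preceq\kappa I$ and $\Tr Q_p\le r$, so $\Tr\Psi=\Tr Q_pJ\le\kappa r$. By \eqref{eq:quad}, $\norm{\partial\Psi}^2\le4\Tr W_1p\le4\ep^{1/2}r$. Put $s=\eta/\kappa$. Then $\rank\one[\Psi>s/2]\le Lr$. By \eqref{eq:level}, there is $t\in[s/2,s]$ for which $P=\one[\Psi>t]$ satisfies the first two claims.

For the last claim, let $N=P^\perp p$. Expanding the squares gives
\[
\Big\lVert\sum_\alpha B_\alpha N\otimes pB_\alpha\Big\rVert_{\rm F}^2=\Tr N^*\Psi N\le sr,\qquad
\Big\lVert\sum_\beta pB_\beta p\otimes B_\beta\Big\rVert_{\rm F}^2\le\kappa\sum_\beta\fn{pB_\beta p}^2\le\kappa r.
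\]
The number
\[
\xi:=\sum_{\alpha,\beta}\Tr\big((B_\alpha N)(pB_\beta p)(pB_\alpha)B_\beta\big)=\sum_\beta\Tr\big(P^\perp pB_\beta p\,\Phi(B_\beta)\big)
\]
is a full contraction of these two four-index arrays, so $|\xi|\le\sqrt\eta\,r$. Replacing $\Phi(B_\beta)$ by $B_\beta$ changes $\xi$ by at most $(r\Tr W_2p)^{1/2}\le\sqrt\eta\,r$ and yields $\Tr P^\perp p\Phi(p)$. This differs from $\Tr P^\perp p$ by at most $(2r\cD(p))^{1/2}\le\sqrt{2\eta}\,r$. Hence $\fn{P^\perp p}^2\le4\sqrt\eta\,r=\theta^2r/4$.
\end{proof}

The second lemma splits a large, accurately invariant subspace.

\begin{lemma}\label{lem:split}
Let $e$ be a projection of rank $r\ge1$ with $\cD(e)+\Tr Ke\le\zeta r$, where $\zeta\le1$, and let $0<w\le1$. There is a random orthogonal decomposition $e=\sum_ke_k$, with ranks $r_k$, such that
\[
\mathbb E\sum_k\cD(e_k)\le\cD(e)+\frac{\sqrt{5\zeta}}{w}\,r,\qquad
\mathbb E\sum_k\frac{r_k^2}{r^2}\le C\Big(w+\frac\zeta{w^6}+\frac\kappa{rw^2}\Big).
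\]
\end{lemma}

\begin{proof}
Let $D_\alpha=eB_\alpha e$ act on $\ran e$, and let $D=\sum g_\alpha D_\alpha$ with independent standard Gaussians $g_\alpha$. By \eqref{eq:compress}, $\mathbb E\sum_\alpha\fn{[D_\alpha,D]}^2=f(e\bB e)^2\le5\zeta r$. Let $e_k$ be the spectral projections of $D$ for the cells of a uniformly shifted grid of mesh $w$. Two eigenvalues $\mu_i,\mu_j$ of $D$ are separated with probability at most $|\mu_i-\mu_j|/w$. The difference $\sum_k\cD(e_k)-\cD(e)$ is the sum of $\sum_\alpha|(D_\alpha)_{ij}|^2$ over the separated pairs. The Cauchy--Schwarz inequality gives the first bound.

Let $\tau=r^{-1}\Tr$ and $\varphi(t)=\mathbb E\,\tau(\exp(itD))$. Gaussian integration by parts gives
\[
\varphi'(t)=-t\int_0^1\mathbb E\sum_\alpha\tau\big(D_\alpha\exp(iutD)D_\alpha\exp(i(1-u)tD)\big)\,du.
\]
We have $\fn{[D_\alpha,\exp(iutD)]}\le|t|\fn{[D_\alpha,D]}$, and $e-\sum D_\alpha^2\succeq0$ has trace $\cD(e)$. Thus $|\varphi'(t)+t\varphi(t)|\le|t|\zeta+t^2\sqrt{5\zeta}$, and consequently $|\varphi(t)|\le\exp(-t^2/2)+\sqrt\zeta(t^2+|t|^3)$. By the Gaussian Poincar\'e inequality, the variance of $\tau(\exp(itD))$ is at most $t^2\,\mathbb E\sum_\alpha|\tau(D_\alpha\exp(itD))|^2\le t^2\kappa/r$. Finally, for an independent $t\sim N(0,w^{-2})$,
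\[
\sum_k\frac{r_k^2}{r^2}\le\frac2{r^2}\sum_{i,j}\exp\Big(-\frac{(\mu_i-\mu_j)^2}{2w^2}\Big)=2\,\mathbb E_t|\tau(\exp(itD))|^2.
\]
Averaging over $g$ gives the second bound.
\end{proof}

The third lemma removes overlaps from a sequence of subspaces, with a loss independent of its length.

\begin{lemma}\label{lem:remove}
For projections $P_1,\dots,P_N$, let $R_j=(I+P_1+\dots+P_j)^{-1}$ and $H_j=R_{j-1}P_jR_{j-1}$. Then
\[
\tfrac12H_j\preceq R_{j-1}-R_j\preceq H_j,\qquad\sum_j\norm{\partial H_j}^2\le18\sum_j\norm{\partial P_j}^2.
\]
\end{lemma}

\begin{proof}
Put $Z_j=R_{j-1}P_j$, so that $H_j=Z_jZ_j^*$. The first claim follows from $R_{j-1}-R_j=Z_j(I+P_jR_{j-1}P_j)^{-1}Z_j^*$.

Let $Y=[P_1,\dots,P_N]$, and let $Y_j$ be $Y$ with the blocks of index at least $j$ set to zero. Let $\iota_j:H\to H^N$ be the $j$-th inclusion, and put $M_j=\iota_j-Y_j^*Z_j$. Then $YM_j=Z_j$. Moreover, $\iota_i^*(I+Y^*Y)M_j$ vanishes for $i<j$ and equals $I+P_jR_{j-1}P_j$ for $i=j$. Hence the block matrix $(M_i^*M_j+Z_i^*Z_j)_{i,j}$ is block diagonal and at most $2I$. It follows that $\sum M_jM_j^*\preceq2I$ and $\sum Z_jZ_j^*\preceq2I$.

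Fix $\alpha$, and let $\dot Y$ be the block row with entries $[B_\alpha,P_i]$. Since $P_i=P_i^2$, we have $[B_\alpha,\sum_{i<j}P_i]=\dot YY_j^*-Y_j\dot Y^*$. Therefore
\[
[B_\alpha,Z_j]=R_{j-1}\dot YM_j+R_{j-1}Y_j\dot Y^*Z_j.
\]
As $\norm{R_{j-1}Y_j}\le1/2$, we obtain $\sum_j\fn{[B_\alpha,Z_j]}^2\le\frac92\fn{\dot Y}^2$. It remains to sum over $\alpha$ and use $\norm{\partial H_j}\le2\norm{\partial Z_j}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:avg}]
\emph{Step 1: selection.} Call a projection $p$ of rank $r\ge1$ \emph{admissible} for $R$ if $c(p)\le\eta r$ and $\Tr Rp\ge\theta r$. Start with $R_0=I$. As long as $\Tr R_{j-1}>n/2$, the identity is admissible for $R_{j-1}$, because $c(I)\lesssim\ep^{1/2}n$. Choose an admissible $p_j$ of minimal rank $r_j$, enlarge it to $P_j$ by Lemma \ref{lem:enlarge}, and define $R_j,H_j$ as in Lemma \ref{lem:remove}. We have
\[
(\Tr H_j)^{1/2}\ge\fn{R_{j-1}P_jp_j}\ge\fn{R_{j-1}p_j}-\fn{P_j^\perp p_j}\ge\theta\sqrt{r_j}/2.
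\]
So $\Tr(R_{j-1}-R_j)\ge\theta^2r_j/8$. The process therefore stops at some $N$, with $\Tr R_N\le n/2$ and $\sum_jr_j\le8n/\theta^2$.

\emph{Step 2: an accurate piece.} By Lemma \ref{lem:remove}, $\sum_jH_j\preceq2I$ and
\[
\sum_j\Tr R_{j-1}H_j\ge\sum_j\Tr R_{j-1}(R_{j-1}-R_j)\ge\tfrac12\sum_j\Tr(R_{j-1}^2-R_j^2)\ge n/4.
\]
Write $H_j=\int_0^1e_{j,t}\,dt$ with $e_{j,t}=\one[H_j>t]$. Since $\rank H_j\le Lr_j$ and $\sum_j\norm{\partial H_j}^2\lesssim\ep^{1/4}n$, the first inequality in \eqref{eq:level} gives
\[
\sum_j\int_0^1c(e_{j,t})\,dt\lesssim\ep^{1/8}n,\qquad\text{while}\qquad\sum_j\int_0^1\Tr\big((R_{j-1}-2\theta I)e_{j,t}\big)\,dt\ge n/8.
\]
Hence some $e=e_{j,t}$, of rank $r$, satisfies
\[
1\le r\le Lr_j,\qquad\Tr R_{j-1}e\ge2\theta r,\qquad c(e)\le\zeta r\quad\text{with }\zeta\lesssim\ep^{1/8}.
\]

\emph{Step 3: this piece has bounded rank.} Apply Lemma \ref{lem:split} to $e$, and call $e_k$ small if $\rank e_k<r/L$. The other pieces have total rank at most $(L/r)\sum_k(\rank e_k)^2$. With $C\ge1$ from that lemma, put $w=\theta/(6CL)$ and suppose that $r\ge\kappa w^{-3}$. For $a_0$ large, the pieces that are not small have expected total rank at most $\theta r/2$, and $\mathbb E\sum_kc(e_k)<\eta\theta r/2$. Thus
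\[
\mathbb E\sum_{e_k\text{ small}}\Big(\Tr\big((R_{j-1}-\theta I)e_k\big)-c(e_k)/\eta\Big)>0.
\]
A piece with a positive summand is admissible for $R_{j-1}$ and has rank less than $r_j$. This contradicts minimality, so $r<\kappa w^{-3}\lesssim1$.

By \eqref{eq:compress}, $f(e\bB e)\lesssim\ep^{1/16}$. Lemma \ref{lem:small} gives an orthonormal basis $(x_i)$ of $\ran e$ with
\[
\sum_i(1-|\Lambda(x_i)|^2)\le\cD(e)+9r^6f(e\bB e)\lesssim\ep^{1/16}.
\]
Each term is nonnegative, so the claim follows for $a_0$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vec}]
We compress $\bB$ to a subspace on which Proposition \ref{prop:avg} applies. Put $\delta=\kappa^{-a_1}$, and take a unit vector $x$ with $Sx=x$. For any $Z=\sum z_\alpha\otimes e_\alpha$,
\begin{equation}\label{eq:form}
|F^*Z|^2=\ip{Z,\Delta Z}+\Gamma,\qquad\Gamma:=\sum_{\alpha,\beta}\ip{B_\beta z_\alpha,B_\alpha z_\beta}\le\sum_\alpha\ip{z_\alpha,Sz_\alpha}.
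\end{equation}
For $Z=Fx$ this gives $\Gamma\ge1-\delta$. Let $Z=\sum_i\sigma_iu_i\otimes w_i$ be a singular value decomposition, and put
\[
Y=\sum_i\sigma_iu_iu_i^*,\qquad Q=\sum_i\sigma_iw_iw_i^*,\qquad X=F^*(I\otimes Q)F\succeq0.
\]
Then $\fn Y=\fn Q=1$, and $\Tr((I-S)Y^2)\le\delta$ by \eqref{eq:form}. Moreover,
\[
1-\delta\le\Gamma=\sum_{i,j}\sigma_i\sigma_j\ip{B_{\bar w_j}u_i,B_{\bar w_i}u_j}\le\sum_{i,j}\sigma_i\sigma_j|B_{\bar w_j}u_i|^2=\ip{Y,X}.
\]
Since $\fn{(I\otimes Q)F}\le\sqrt\kappa$, we have $\fn X\le\sqrt\kappa$, and $\norm{\partial X}\le2\delta\sqrt\kappa$ by \eqref{eq:quad}.

Let $G=(I+\delta^{-1/2}(I-S))^{-1}$ and $X'=GXG$. Lemma \ref{lem:calc} gives $|G|_\bB\le2\delta^{1/2}$, so $\norm{\partial X'}\lesssim\delta^{1/2}$. Since $(I-S)G^2\preceq\delta^{1/2}I$, we also have $\Tr((I-S)X'^2)\lesssim\delta^{1/2}$. Finally, $\fn{(I-G)Y}^2\le\delta^{1/2}$, whence $\sqrt\kappa\ge\fn{X'}\ge\ip{GYG,X}\ge1/2$ for $a_1$ large.

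By the second inequality in \eqref{eq:level}, some nonzero $q=\one[X'^2>t]$ satisfies $\cD(q)\lesssim\delta^{1/2}\Tr q$. The Gram matrix of $q\bB q$ has norm at most $\kappa$. By \eqref{eq:compress}, this family on $\ran q$ satisfies the hypothesis of Proposition \ref{prop:avg} with $\ep\lesssim\delta^{1/2}$. The proof is complete.
\end{proof}

\section{Vector-wise joint block diagonalization algorithm}\label{sec:alg}

Throughout this section, $\kappa\ge2$ and the family $\bB$ satisfies
\begin{equation}\label{eq:one}
\norm\bB\le1,\qquad\norm J\le\kappa,\qquad\delta=\delta(\bB)\le\kappa^{-a_2},
\end{equation}
where $a_2$ is a sufficiently large absolute constant. We call a map $X$ \emph{tame} if $\norm X\lesssim1$ and $|X|_\bT\lesssim|F|_\bT$ for every family $\bT$, where $F=F_\bB$. By Lemma \ref{lem:calc}(iii), families $\bP,\bP'$ with tame block columns almost commute:
\begin{equation}\label{eq:tame}
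|F_\bP|_{\bP'}\lesssim|F|_{\bP'}=|F_{\bP'}|_\bB\lesssim\delta.
\end{equation}
This applies in particular to single tame self-adjoint matrices.

\begin{proposition}\label{prop:one}
Under \eqref{eq:one}, there is an orthogonal decomposition $I=p_0+p_1+\dots+p_N$ such that $\rank p_c\le C\kappa$ for $c\ge1$, $\norm{Fp_0}\le1/40$, and the isometry $\Pi x=\sum_{c\ge0}p_cx\otimes e_c$ is tame.
\end{proposition}

The construction is summarized in Algorithm \ref{alg}. The centers $\Lambda_c$ are never changed, while the projections are rebuilt from them in every round. This prevents the errors of successive rounds from adding up.

\begin{algorithm}[!htbp]
\caption{Vector-wise joint block diagonalization}\label{alg}
\KwIn{a family $\bB$ satisfying \eqref{eq:one}}
\KwOut{projections $p_0,\dots,p_N$}
$N=0$, $p_0=I$\;
\While{$\norm{Fp_0}>1/40$}{
choose a unit vector $x_c\in\ran p_c$ for each $1\le c\le N$\;
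find an approximate common eigenvector $x_{N+1}\in\ran p_0$ by Lemma \ref{lem:accurate}\;
$\Lambda_{N+1}=\Lambda(x_{N+1})$, $N=N+1$\;
compute $p_0,\dots,p_N$ from $(\Lambda_c,x_c)_{c\le N}$ by Lemma \ref{lem:glue}\;
}
\end{algorithm}

For orthonormal vectors $x_i$ and $w\in\R^m$, we have
\begin{equation}\label{eq:bessel}
\sum_i\ip{\Lambda(x_i),w}^2\le\fn{B_w}^2\le\kappa|w|^2.
\end{equation}
In particular, at most $4\kappa/|\Lambda|^2$ of the points $\Lambda(x_i)$ lie within distance $|\Lambda|/2$ of a given $\Lambda\ne0$.

\begin{lemma}\label{lem:ball}
Let $t\in\{10^{-1},10^{-4}\}$, $2t\le|\Lambda|\le1$ and $H_\Lambda=\sum_\alpha(B_\alpha-\Lambda_\alpha I)^2$. For some $s\in[t^2/2,t^2]$, the projection $b=\one[H_\Lambda\le s]$ is tame and has rank at most $C\kappa$. It satisfies $\norm{(F-I\otimes\Lambda)b}\le t$.
\end{lemma}

\begin{proof}
The matrix $H_\Lambda=(F-I\otimes\Lambda)^*(F-I\otimes\Lambda)$ is tame. A unit vector $y$ in the range of $\one[H_\Lambda\le t^2]$ has $|\Lambda(y)-\Lambda|\le t$. By \eqref{eq:bessel}, this range has dimension at most $C\kappa$. Hence some $s\in[t^2/2,t^2]$ is at distance at least $1/(C\kappa)$ from the spectrum, and Lemma \ref{lem:calc}(ii) applies.
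\end{proof}

We call $b$ the \emph{ball} with center $\Lambda$ and radius $t$.

\begin{lemma}\label{lem:accurate}
There is an absolute constant $a_1'$ such that, if $\norm\bB=1$, $\norm J\le\kappa$ and $\delta(\bB)\le\kappa^{-a_1'}$, then some unit vector $x$ has $|\Lambda(x)|\ge1/2$ and $\cL(x)\lesssim\delta(\bB)$.
\end{lemma}

\begin{proof}
By Theorem \ref{thm:vec}, there is a unit vector $y$ with $|\Lambda(y)|\ge0.998$, and so $\cL(y)<0.005$. The ball $b$ with center $\Lambda(y)$ and radius $10^{-1}$ is therefore nonzero. (Lemma \ref{lem:ball} does not use the smallness of $\delta$.) Tameness and the rank bound give $\beta_b\lesssim\delta^2$, and then $f(b\bB b)\lesssim\delta$ by \eqref{eq:compress}. Any vector of the basis of $\ran b$ from Lemma \ref{lem:small} has the required properties.
\end{proof}

From now on $t=10^{-4}$. We say that a list $\Lambda_1,\dots,\Lambda_N$ with $1/100\le|\Lambda_c|\le1$ is \emph{witnessed} if there are orthonormal vectors $x_c$ with $|\Lambda(x_c)-\Lambda_c|\le2t$. Let $b_c$ be the ball with center $\Lambda_c$ and radius $t$. Call $d$ a neighbor of $c$ if $|\Lambda_c-\Lambda_d|\le4t$. By \eqref{eq:bessel}, each index has at most $C\kappa$ neighbors. We remove the overlaps of the balls by setting
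\[
z_c=\Big(\prod_{d<c,\ d\text{ a neighbor of }c}b_d^\perp\Big)b_c,\qquad q_c=\one[z_c^*z_c>1/2]\preceq b_c,
\]
with the factors in increasing order. These matrices depend only on $\Lambda_1,\dots,\Lambda_c$.

\begin{lemma}\label{lem:glue}
For a witnessed list, there is an orthogonal decomposition $I=p_0+\dots+p_N$ such that $\Pi$ is tame and $\norm{p_c-q_c}+\norm{q_c-z_c}\lesssim\delta$ for $c\ge1$. The implied constants do not depend on $N$.
\end{lemma}

\begin{proof}
\emph{Step 1: pairwise orthogonality.} The matrix $z_c$ is a product of at most $C\kappa$ tame projections, so it is tame. By \eqref{eq:tame}, these projections have commutators of norm $\lesssim\delta$. Reordering factors shows that $z_c^*z_c$ is within $\lesssim\delta$ of $z_c$ and of its own square. Thus its spectrum is near $\{0,1\}$, the projection $q_c$ is tame, and $\norm{q_c-z_c}\lesssim\delta$.

We claim that $\norm{q_cq_d}\lesssim\delta$ for $d<c$. If $d$ is a neighbor of $c$, this follows from $\norm{z_cb_d}\lesssim\delta$. Otherwise, take unit vectors $y\in\ran b_c$ and $y'\in\ran b_d$. Evaluating $(\ip{y',B_\alpha y})_\alpha$ from both sides gives $|\ip{y',y}|\,|\Lambda_c-\Lambda_d|\le2t$. So $\mu=\norm{b_cb_d}\le1/2$. The identity $b_cb_d=(b_cb_d)^2+b_c[b_c,b_d]b_d$ then yields $\mu\le2\norm{[b_c,b_d]}\lesssim\delta$.

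\emph{Step 2: a tame block column.} Let $w_c=\Lambda(x_c)$. For a unit vector $y\in\ran q_c$,
\[
\ip{y,B_{w_c}y}=\ip{w_c,\Lambda(y)}\ge|\Lambda_c|^2/2.
\]
Hence $B_{w_c}$ is bounded below on $\ran q_c$ by an absolute constant. The projection onto $B_{w_c}(\ran q_c)$ is
\[
P_c=V_cB_{w_c},\qquad V_c=B_{w_c}q_c\big(q_cB_{w_c}^2q_c+q_c^\perp\big)^{-1}q_c,
\]
and the $V_c$ are uniformly tame. Since $\norm{q_c^\perp B_{w_c}q_c}\lesssim\delta$ and $\rank P_c=\rank q_c$, we have $\norm{P_c-q_c}\lesssim\delta$.

Let $M$ be the matrix with rows $w_c^T$. By \eqref{eq:bessel}, $\norm M\le\sqrt\kappa$. For $\bP=(P_1,\dots,P_N)$ we have the factorization
\[
F_\bP=\Big(\bigoplus_cV_c\Big)(I\otimes M)F.
\]
Thus $F_\bP$ is tame, and $\delta(\bP)\lesssim\delta$ by \eqref{eq:tame}.

\emph{Step 3: joint orthogonality.} By the definition of $\delta(\bP)$, the block matrix $F_\bP F_\bP^*=(P_cP_d)_{c,d}$ is within $\delta(\bP)$ of $(P_dP_c)_{c,d}$. The off-diagonal part of the latter matrix is small, since for any vectors $y_c$,
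\[
\Big|\sum_{c\ne d}\ip{P_dy_c,P_cy_d}\Big|\le\max_{c\ne d}\norm{P_cP_d}\sum_{c,d}|P_dy_c|^2\lesssim\delta\,\norm{F_\bP}^2\sum_c|y_c|^2.
\]
With $\widehat P=\bigoplus_cP_c$, we conclude that $\norm{F_\bP F_\bP^*-\widehat P}\lesssim\delta$.

As $\widehat PF_\bP=F_\bP$, the polar factor $U=(F_\bP F_\bP^*+I-\widehat P)^{-1/2}F_\bP$ satisfies $UU^*=\widehat P$. It is tame, and $\norm{U-F_\bP}\lesssim\delta$. Let $U_c$ be its blocks. Then the matrices $p_c=U_c^*U_c$ are mutually orthogonal projections with $\norm{p_c-P_c}\lesssim\delta$. Their block column $(\bigoplus_cU_c^*)U$ is tame, and so is $p_0=I-U^*U$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:one}]
We maintain a witnessed list with all $q_c\ne0$, starting from the empty list. Take the projections of Lemma \ref{lem:glue}. They satisfy $1\le\rank p_c=\rank q_c\le C\kappa$ for $c\ge1$, so we are done if $\norm{Fp_0}\le1/40$.

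Suppose that $\norm{Fp_0}>1/40$. Since $\norm{(p_0^\perp\otimes I)Fp_0}\lesssim\delta$, we have $\norm{p_0\bB p_0}\ge1/50$. The block column $(p_0\otimes I)Fp_0$ is tame, so $\delta(p_0\bB p_0)\lesssim\delta$. Apply Lemma \ref{lem:accurate} to the normalization of this family, with $2500\kappa$ in place of $\kappa$. It gives a unit vector $x\in\ran p_0$ with $|\Lambda(x)|\ge1/100$ and $\cL(x)\lesssim\delta$, both computed for $\bB$.

Set $\Lambda_{N+1}=\Lambda(x)$. The longer list is witnessed by $x$ together with arbitrary unit vectors $x_c\in\ran p_c$, because
\[
|\Lambda(x_c)-\Lambda_c|\le|(F-I\otimes\Lambda_c)x_c|\le t+2\norm{p_c-q_c}\le2t.
\]

It remains to check that $q_{N+1}\ne0$. Tameness with $\bT=(xx^*)$ gives $\norm{[b_c,xx^*]}\lesssim\cL(x)^{1/2}\lesssim\delta^{1/2}$. Hence each $b_cx$ is within $\lesssim\delta^{1/2}$ of either $0$ or $x$. The second alternative holds for $c=N+1$, since $\ip{x,H_{\Lambda(x)}x}=\cL(x)$. If it held for some $c\le N$, then for the first such $c$ we would have $|z_cx-x|\lesssim\delta^{1/2}$. This is impossible, because $p_cx=0$ and $\norm{p_c-z_c}\lesssim\delta$. Therefore $|z_{N+1}x-x|\lesssim\delta^{1/2}$, and $q_{N+1}\ne0$.

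A witnessed list has at most $n$ terms, so the process stops.
\end{proof}

\section{Error analysis}\label{sec:err}

\subsection{Proof of the main results}

Applying Proposition \ref{prop:one} at one scale after another would lose a factor at each scale. Instead, we encode all scales in a single larger family. Tameness then carries the estimate back to the original matrices.

\begin{theorem}\label{thm:block}
There is an absolute constant $a_3$ with the following property. Let $\kappa\ge2$ and $R>0$, and suppose that $\delta=\delta(\bA)\le\kappa^{-a_3}R^2$ and
\begin{equation}\label{eq:kR}
\sum_\alpha(\Tr A_\alpha X)^2\le\kappa\Tr\big((S+R^2I)X^2\big)\qquad\text{for all }X=X^*.
\end{equation}
Then there is an orthogonal decomposition $I=p_0+\dots+p_N$ with
\[
\rank p_c\le C\kappa\ \ (c\ge1),\qquad\norm{p_0\bA p_0}\le R,\qquad\Big\lVert\bA-\sum_{c\ge0}p_c\bA p_c\Big\rVert\le\kappa^C\delta/R.
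\]
Moreover, $\dist(\bA)\le R+\kappa^C\delta^{1/2}$.
\end{theorem}

\begin{proof}
By scaling, let $R=1$. Write $F=F_\bA$ and $S=F^*F$, and fix $k_0\ge0$ with $2^{k_0}\ge\norm\bA$. Define
\[
G_k=(I+4^{-k}S)^{-1},\qquad B_{k,\alpha}=2^{-k-1}G_kA_\alpha G_k\qquad(0\le k\le k_0).
\]
Then $2F_\bB$ is the stack of the maps $F_k=(G_k\otimes I)(2^{-k}FG_k)$.

\emph{Step 1: $\bB$ satisfies \eqref{eq:one}.} For $s\ge0$, comparison with geometric series gives
\[
\sum_{k\ge0}\frac{4^{-k}(s+1)}{(1+4^{-k}s)^2}\le\frac83+\frac43=4.
\]
Hence $\norm\bB^2\le\frac14\norm{\sum_k4^{-k}SG_k^2}\le1$. Applying \eqref{eq:kR} to $G_kXG_k$ and summing in an eigenbasis of $S$ gives $\sum_{k,\alpha}(\Tr B_{k,\alpha}X)^2\le\kappa\fn X^2$. So the Gram matrix of $\bB$ has norm at most $\kappa$.

Both $iG_k$ and $2^{-k}FG_k$ are blocks of the contraction $(D_k-i)^{-1}$, where $D_k=2^{-k}\left(\begin{smallmatrix}0&F^*\\F&0\end{smallmatrix}\right)$. Lemma \ref{lem:calc} therefore gives $|F_k|_\bT\le2^{2-k}|F|_\bT$, and hence
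\begin{equation}\label{eq:transfer}
|F_\bB|_\bT\le4|F|_\bT\quad\text{for all }\bT,\qquad\delta(\bB)\le4|F|_\bB=4|F_\bB|_\bA\le16\delta.
\end{equation}
Thus \eqref{eq:one} holds for $a_3$ large. Take $p_c$ and $\Pi$ from Proposition \ref{prop:one}.

\emph{Step 2: the off-diagonal blocks.} Let $\widetilde\bA=\sum_cp_c\bA p_c$. We have $A_\alpha-\widetilde A_\alpha=\Pi^*(\Pi A_\alpha-(A_\alpha\otimes I)\Pi)$. By tameness and \eqref{eq:transfer},
\[
\norm{\bA-\widetilde\bA}\le|\Pi|_\bA\lesssim|F_\bB|_\bA\le4\delta.
\]

\emph{Step 3: the block $p_0$.} Suppose that $\norm{p_0\bA p_0}>1$, and choose $k\le k_0$ with $2^{k-1}<\norm{p_0\bA p_0}\le2^k$. Form $\widetilde G_k$ and $\widetilde F_k$ from $\widetilde\bA$. The matrix $\widetilde G_k$ commutes with $p_0$ and is at least $1/2$ on its range. Hence $\norm{\widetilde F_kp_0}\ge1/8$. On the other hand, $\norm{F_kp_0}\le2\norm{F_\bB p_0}\le1/20$, and the resolvent identity for $D_k$ gives $\norm{F_k-\widetilde F_k}\le2\norm{\bA-\widetilde\bA}\lesssim\delta$. This is a contradiction for $a_3$ large.

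\emph{Step 4: the small blocks.} For $c\ge1$, Step 2 and the rank bound give $\beta_{p_c}\lesssim\delta^2$ and $\Tr Kp_c\lesssim\delta^2$. So $f(p_c\bA p_c)\lesssim\delta$ by \eqref{eq:compress}. By Lemma \ref{lem:small}, the family $p_c\bA p_c$ is within $\lesssim\delta^{1/2}$ of a family that is diagonal in an orthonormal basis of $\ran p_c$. Make these replacements, and replace $p_0\bA p_0$ by zero. The result is a commuting family. Since the norm of a block diagonal family is the largest norm of its blocks, $\dist(\bA)\le1+\kappa^C\delta^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} and Corollary \ref{cor:ortho}]
We may assume that $\delta=\delta(\bA)>0$. For the theorem, take $\kappa=\kappa(\bA)$ and $R^2=\kappa^{a_3}\delta$. Then \eqref{eq:kR} follows from \eqref{eq:kappa}, and Theorem \ref{thm:block} gives $\dist(\bA)\le(\kappa^{a_3/2}+\kappa^C)\delta^{1/2}$.

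For the corollary, note that \eqref{eq:kR} holds for every $R\le1$ with $\kappa=2R^{-2}$. Take $R=\delta^c$ with a small absolute constant $c>0$. There is an absolute $\delta_0>0$ such that, for $\delta\le\delta_0$, Theorem \ref{thm:block} applies and gives $\dist(\bA)\le2\delta^c$. For $\delta_0<\delta\le1$, we have $\kappa(\bA)\le2/\delta_0$, and Theorem \ref{thm:main} suffices.
\end{proof}

In particular, a common eigenbasis of the approximating family consists of $n$ orthonormal vectors with $\cL(x)\le\kappa(\bA)^{2a}\delta(\bA)$. This is a form of the key observation of \cite{LLY} for any number of matrices, without a gap or genericity assumption.

\subsection{Computational cost}

Theorem \ref{thm:vec} is only needed as an existence statement. The vector itself can be found by a random contraction, as in \cite{MSS}.

\begin{proposition}
Assume exact arithmetic, Gaussian sampling, and spectral decompositions at polynomial cost. If $\delta(\bA)>0$, a commuting family satisfying the bound of Theorem \ref{thm:main} can be computed at an expected cost polynomial in $n$, $m$ and $\log(2+\norm\bA^2/\delta(\bA))$. The polynomial does not depend on $\kappa(\bA)$.
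\end{proposition}

\begin{proof}
Algorithm \ref{alg} has at most $n$ rounds and acts on $(k_0+1)m$ matrices. Every step is explicit, except for finding $y$ with $|\Lambda(y)|\ge0.998$ in Lemma \ref{lem:accurate}. For this step, draw a standard Gaussian vector $g$, test a top eigenvector $y$ of $B_g$, and repeat until the test succeeds.

To analyze one trial, take $x$ from Theorem \ref{thm:vec}, put $u=\Lambda(x)/|\Lambda(x)|$, and write $g=\gamma u+g'$ with $g'\perp u$. Since $\mathbb EB_{g'}^2\preceq I$, the bound for Gaussian matrix series \cite{Tro} gives $\mathbb P(\norm{B_{g'}}\ge\ell)\le2n\exp(-\ell^2/2)$. Take $\ell^2=2\log(4n)$. By independence, $\norm{B_{g'}}\le\ell$ and $\gamma\ge2000\ell$ hold together with probability at least $(4n)^{-C}$. On this event, $|\Lambda(y)|\ge\ip{y,B_uy}\ge|\Lambda(x)|-2\ell/\gamma\ge0.998$.
\end{proof}

The degree of this polynomial is very large, and we make no claim of practical efficiency.

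\section{Examples and sharpness}\label{sec:ex}

\subsection{Families with bounded crowding}

If the directions of the joint eigenvalues of a commuting family are independent and uniform, then \eqref{eq:frame} and the standard norm bound for random matrices give $\kappa=O(1+n/m)$ with high probability. Bounded crowding is therefore typical when $m$ is at least of order $n$, which is the regime of \cite{CS}.

For a family that does not commute, $\kappa(\bA)\le\max\{2,\norm J/s\}$ whenever $S\succeq sI$. The quantities $\norm S$ and $\norm J$ are the parameters $\sigma^2$ and $v^2$ of the Gaussian matrix $A_g$ in \cite{BBvH}.

Structure can also force the condition. Let $A_1,\dots,A_n$ be the slices of a real symmetric tensor of order three. They commute exactly when the tensor is orthogonally decomposable \cite{BDHR,Koi}. Taking $z_\alpha=Xe_\alpha$ in \eqref{eq:form} shows that $\kappa(\bA)=2$ for every such tensor.

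\subsection{Lower bounds}

\begin{proposition}\label{prop:sharp}
\begin{enumerate}
\item[(i)] Every family satisfies $\delta(\bA)\le6\norm\bA\dist(\bA)$.
\item[(ii)] The exponent $1/2$ in Theorem \ref{thm:main} cannot be increased, even for $\norm\bA=1$ and $\kappa(\bA)=2$.
\item[(iii)] Over $\mathbb C$, the factor $\kappa^a$ cannot be replaced by a nondecreasing function that is $o(\kappa^{1/2})$.
\item[(iv)] Theorem \ref{thm:main} and Corollary \ref{cor:ortho} fail if $\norm\Delta$ is omitted from \eqref{eq:delta}.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $\bA'$ be optimal, so that $\norm{\bA'}\le2\norm\bA$. By bilinearity of the commutator and Lemma \ref{lem:calc},
\[
\delta(\bA)\le|F_{\bA-\bA'}|_\bA+|F_{\bA'}|_{\bA-\bA'}\le6\norm\bA\dist(\bA).
\]

(ii) Let $X,Z$ be the two real Pauli matrices. For small $s>0$, the family $(1\oplus0,\ 0\oplus sX,\ 0\oplus sZ)$ has norm one and crowding number two. Its distance is of order $s$, while $\delta$ is of order $s^2$.

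(iii) Consider the three spin matrices of size $n$, normalized so that $S=I$. They have $\delta\le C/n$ and $\kappa\le n$. For large $n$, their distance to commuting Hermitian triples is bounded below by a positive absolute constant \cite{HL}.

(iv) Let $n\ge9$, and let $v_\alpha$ be the projection of $e_\alpha\in\R^{n+1}$ onto the hyperplane $H$ of vectors with zero sum. Put $A_\alpha=v_\alpha v_\alpha^T$ on $H$. Then $S=\frac n{n+1}I$ and $\norm J\le1$, so \eqref{eq:kappa} holds with $\kappa=2$ even without the term $\delta(\bA)I$. Since $\ip{v_\alpha,v_\beta}=-1/(n+1)$ for $\alpha\ne\beta$ and $\sum v_\alpha v_\alpha^T=I$, we have $\norm K\le4/(n+1)$.

Suppose that commuting matrices $A'_\alpha$ satisfy $\norm{A_\alpha-A'_\alpha}\le1/5$. Each has a simple top eigenvalue, whose eigenvector makes an angle of sine at most $2/7$ with $v_\alpha$. Simple eigenvectors of commuting self-adjoint matrices are parallel or orthogonal, and these cannot be parallel. We obtain $n+1$ orthogonal vectors in $H$, which is impossible. Thus $\dist(\bA)>1/5$.
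\end{proof}

\section{Conclusion}

We have extended the square root estimate in Lin's theorem to arbitrary self-adjoint families, with a constant that is polynomial in the crowding number and otherwise independent of the size and number of the matrices. The proof follows the vector-wise strategy: it finds approximate common eigenvectors, isolates a small spectral subspace around each, and orthogonalizes these subspaces together.

The optimal power of $\kappa$ remains open, and the spin matrices suggest $1/2$. We also do not know whether $\norm K$ can be omitted from \eqref{eq:delta}, or whether the Newton method of \cite{LLY} can replace the random search with the same guarantee.

\appendix
\section{Proof of Lemma \ref{lem:small}}\label{app}

We iterate the spectral gap argument of \cite{PS}. Let $f=f(\bA)$, which we may assume to be positive. We maintain a block diagonal compression $\mathbf D$ of $\bA$ with $f(\mathbf D)\le2f$, starting from a single block.

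Suppose that on some block, for some real unit vector $w$, the traceless part of $D_w$ has squared Frobenius norm greater than $8r^4f$. The eigenvalues of $D_w$ on this block then span an interval of length at least $(8r^3f)^{1/2}$. So two consecutive eigenvalues differ by some $g$ with $g^2\ge8rf$. Split the block at this gap, and let $O_\alpha$ be the discarded off-diagonal parts. Then
\[
\sum_\alpha\fn{O_\alpha}^2\le g^{-2}\sum_\alpha\fn{[D_\alpha,D_w]}^2\le\frac{4f^2}{8rf}=\frac f{2r}.
\]
The new commutators are the block diagonal parts of the old ones minus $[O_\alpha,O_\beta]$. Hence $f(\mathbf D)$ increases by at most $f/r$. There are fewer than $r$ splittings, so the bound $f(\mathbf D)\le2f$ persists, and the discarded parts have total squared norm at most $f/2$.

At the end, on a block of size $k$, the Gram matrix of the traceless parts has rank at most $k^2$ and norm at most $8r^4f$. Its trace is thus at most $8k^2r^4f$. In any orthonormal basis adapted to the blocks, the off-diagonal entries therefore have total squared modulus at most $f/2+8r^6f\le9r^6f$. \qed

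\end{document}
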